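\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\HD}{\mathsf{HD}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\AdvRisk}{\mathsf{AdvRisk}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Share}{\mathsf{Share}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Pack}{\mathsf{Pack}}
\newcommand{\Unpack}{\mathsf{Unpack}}
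\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\pub}{\mathsf{pub}}
\newcommand{\rail}{\mathsf{rail}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\negl}{\operatorname{negl}}

\title{Computational Hardness Can Be the Only Source\\ of Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg, Jha, Mahloujifar and Mahmoody constructed classifiers that resist polynomial-time attackers but not unbounded ones. Their separations concern particular classifiers or efficient learners, and their general construction lets the classifier refuse to answer. We remove both restrictions at once.

Assuming only one-way functions, we turn any learning problem into a problem over $\bits^N$ with two properties. An efficient classifier that always outputs a label keeps its original accuracy against polynomial-time attackers who flip $(1/4-\eps)N$ bits. Yet \emph{no} classifier, of any complexity, does better than a constant guess against unbounded attackers who flip $N^\eps$ bits. Under subexponential hardness the second budget drops to $2^{O((\log\log N)^2)}$. The constant $1/4$ is optimal. Conversely, such a separation for a samplable distribution of low entropy, which is what we construct, implies one-way functions.
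\end{abstract}

\section{Introduction}

A classifier is robust if its predictions stay correct when an attacker slightly modifies the test instance. Many learned classifiers fail this test \cite{Sze14}. Proofs of robustness usually show that no harmful modification exists. This is more than security calls for, because a modification that nobody can find does no damage.

\paragraph{Does it help that the attacker is efficient?}
For product distributions under Hamming distance it helps little \cite{MM19}. Garg, Jha, Mahloujifar and Mahmoody \cite{GJMM20} showed that for other distributions it can. Their main theorem assumes exponentially hard one-way functions and attaches a signature to each instance of a given problem. The resulting classifier withstands linearly many changes by an efficient attacker. If the original classifier was vulnerable, the new one falls to polylogarithmically many changes by an unbounded attacker. It defends itself by \emph{tamper detection}: on suspicious inputs it outputs a symbol $\star$ in place of a label. A second construction in \cite{GJMM20} avoids $\star$, but it treats one special problem and tolerates only a vanishing fraction of changes.

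\paragraph{Could a better classifier have made hardness unnecessary?}
These theorems attack a specific classifier, and a corollary in \cite{GJMM20} extends the attack to the outputs of polynomial-time learners. Later work of the same authors with Wang \cite{GJMMW22} avoids $\star$ by list decoding and extends the attack to models with few parameters. There the unbounded attacker uses a linear budget, and a larger model resists it. This leaves the following question.

\begin{quote}
\emph{Can a classifier that always answers withstand large efficient attacks on a problem where tiny unbounded attacks defeat every classifier?}
\end{quote}

\subsection{Our Results}

\paragraph{From one-way functions to purely computational robustness.}
The answer is yes. Let $\sfQ$ be any problem with an efficient classifier of risk $\alpha$, let $p_{\max}$ be the probability of its most likely label, and fix $\eps>0$. If one-way functions exist, we encode the instances of $\sfQ$ as $N$-bit strings so that the following hold (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
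\begin{itemize}
\item An efficient classifier that never outputs $\star$ has risk at most $\alpha+\negl$ against polynomial-size attackers of budget $(1/4-\eps)N$.
\item Every classifier, even one that may output $\star$, has risk at least $1-p_{\max}$ against unbounded attackers of budget $N^\eps$. This is the risk of the best constant classifier.
\end{itemize}
There is no secret key or trusted setup, and $\sfQ$ need not be vulnerable itself. With subexponentially hard one-way functions, $N^\eps$ improves to $2^{O((\log\log N)^2)}$.

\paragraph{What are the best possible budgets?}
If $\star$ is allowed, as in the main theorem of \cite{GJMM20}, a much simpler construction suffices (Theorem~\ref{thm:detect}). It withstands efficient attackers of budget $(1/2-\eps)N$. Under the assumption of \cite{GJMM20}, every classifier falls to an unbounded attacker whose budget tends to infinity arbitrarily slowly. The constants $1/4$ and $1/2$ are both optimal (Theorem~\ref{thm:opt}).

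\paragraph{From robustness back to one-way functions.}
Garg et al.\ derive average-case hardness of $\mathbf{NP}$ from a separation, and they ask whether one-way functions follow. We prove that they do when the separation holds against all classifiers and the instances have small entropy (Theorem~\ref{thm:owf}). Our construction meets both conditions, so separations of this kind are \emph{equivalent} to one-way functions.

\paragraph{What do the results not say?}
Our problems are artificial. As in \cite{GJMM20}, an attack succeeds when it moves the prediction away from the label of the \emph{original} instance. A lower bound for all classifiers applies to the ground truth too, so in our problems differently labeled instances lie close together. What we prove is that an efficient attacker cannot exploit this.

\paragraph{Other related work.}
The works \cite{BLPR19,DNV19} give problems where robust classifiers exist but are hard to learn. Undetectable backdoors \cite{GKVZ22,BRV26} give hard-to-find adversarial examples for a particular model. Codes for computationally bounded channels \cite{MPSW05,SW25} improve the classical trade-off between rate and error tolerance, and Silbak and Wichs \cite{SW25} derive one-way functions from such codes. Our encoding is a code of this type with a different feature: its decoding radius is linear although its minimum distance is at most $N^\eps$.

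Along the way we show that the minimum weight of a satisfying assignment of a monotone circuit of size $s$ is $\mathbf{NP}$-hard to approximate within $s^{1-\eps}$. The best earlier factor we know of is $2^{\log^{1-o(1)}s}$ \cite{DS04}; see \cite{GLRZ26} for a recent account. Umans \cite{Uma99} obtained polynomial factors, using dispersers, for circuits that compute monotone functions but may contain negations. Hair and Sahai \cite{HS26} recently proved a gap of the same shape for the minimum distance of linear codes. Their theorem suggests another route to our $N^\eps$ bound, but we do not use it.

\subsubsection{Techniques}

\emph{\underline{A first attempt}.}
To defeat every classifier, we let the encodings of $0$ and $1$ differ only on a small set $S$ of positions. Signatures stop an efficient attacker from turning one encoding into the other. However, an attacker who knows $S$ can overwrite it, and the classifier is then left with $\star$. So $S$ must be hidden from someone who holds a complete instance and the code of the classifier, even though the classifier reads the label from $S$.

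\smallskip\noindent
\emph{\underline{Hiding the set}.}
We split the label into authenticated shares, so that tampering amounts to erasing shares. A monotone circuit $C$ specifies which sets of erasures are fatal. We build $C$ from a string $\tau$. If $\tau$ is an output of a pseudorandom generator, some tiny set $S$ is fatal. Otherwise only sets containing almost all shares are fatal. An efficient attacker cannot distinguish the two cases, a switch familiar from \cite{FLS90}.

The sharing is a variant of Yao's scheme for monotone circuits (see \cite{VNSRK03}). Each wire has two keys, one per label, and they are equal unless the wire evaluates to $1$ on $S$. Such pairs of keys appear in distributed point functions \cite{BGI15} and somewhere equivocal encryption \cite{HJOSW16}. Shares are authenticated with Naor's commitment \cite{Nao91}.

\smallskip\noindent
\emph{\underline{Building the circuit}.}
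As in \cite{Uma99}, each candidate seed of the generator is assigned a small set, and a set of bounded density contains few of them. The difficulty is to list these candidates without negations. We grow them one bit at a time in many hash tables. A collision can only turn zeros into ones, and some table has no collision, so an AND over all tables restores the exact list after every step. Marx \cite{Mar13} used an AND over a perfect hash family to create gaps in the parameterized setting. Finally, self-composition in the spirit of \cite{ABMP01}, with shrinking arities, makes the size nearly linear.

\section{Defining Computational Risk and Wrapped Problems}

\paragraph{Notation.}
We write $\HD$ for Hamming distance and $\log$ for the binary logarithm. Objects are indexed by $n$, which we often suppress and always take sufficiently large. Instance lengths satisfy $n\le N\le\poly(n)$, and the parameters of constructions are computable in time $\poly(n)$. Hardness and indistinguishability refer to non-uniform circuits.

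A problem $\sfP=(\bits^N,\mathcal Y,D)$ has a distribution $D$ over $\bits^N\times\mathcal Y$. A classifier is any function $g\colon\bits^N\to\mathcal Y\cup\{\star\}$, and it is \emph{total} if it never outputs $\star$. Its risk is $\Risk_\sfP(g)=\Pr_{(x,y)\gets D}[g(x)\ne y]$.

\begin{definition}[Adversarial and computational risk \cite{GJMM20}]
An attacker of budget $b$ receives $(x,y)\gets D$, has oracles for $g$ and for samples of $D$, and outputs $x'$. If $x'=x$, it wins when $g(x)\ne y$. Otherwise it wins when $\HD(x,x')\le b$ and $g(x')\notin\{y,\star\}$. The largest winning probability of an unbounded attacker is $\AdvRisk_{\sfP,b}(g)$. A family of classifiers has \emph{computational risk at most $\alpha$ under budget $B$} if every $\poly(n)$-size attacker of budget $B$ wins with probability at most $\alpha+\negl(n)$.
\end{definition}

\begin{definition}[Encodings]
An \emph{encoding} is a pair of $\poly(n)$-time algorithms. The first maps $x\in\bits^d$ and coins $\omega$ to $\Enc(x;\omega)\in\bits^N$. The second, $\Dec\colon\bits^N\to\bits^d\cup\{\star\}$, is deterministic and always satisfies $\Dec(\Enc(x;\omega))=x$.
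\begin{itemize}
\item The encoding has \emph{diameter} at most $b$ if $\HD(\Enc(x;\omega),\Enc(x';\omega))\le b$ for all $x,x',\omega$.
\item It \emph{withstands budget $B$} if for every polynomial size bound there is a negligible function such that, for every $x$ and every circuit $A$ of that size,
\[
\Pr_\omega\big[z=\Enc(x;\omega),\ z'=A(z):\ \HD(z,z')\le B\ \wedge\ \Dec(z')\notin\{x,\star\}\big]\le\negl(n).
\]
\end{itemize}
\end{definition}

Throughout, $\sfQ=(\bits^d,\mathcal Y,D)$ is a problem, possibly depending on $n$, whose most likely label has probability $p_{\max}<1$. Also, $h$ is a total classifier for $\sfQ$ with risk $\alpha$ and circuit size $\poly(n)$. Given an encoding, the \emph{wrapped problem} $\sfP_n$ has examples $(\Enc(x;\omega),y)$, where $(x,y)\gets D$ and $\omega$ is independent. The \emph{wrapped classifier} is $h_n=h\circ\Dec$, with $h(\star)=\star$. Any learner for $\sfQ$ gives one for $\sfP_n$ by decoding the training set.

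\begin{lemma}\label{lem:wrap}
Suppose the encoding withstands budget $B$ and has diameter at most $b$.
\begin{enumerate}
\item $h_n$ has risk $\alpha$, and computational risk at most $\alpha$ under budget $B$.
\item Every classifier $g$ satisfies
$\AdvRisk_{\sfP_n,b}(g)\ge 1-p_{\max}\cdot\min\big\{1,\ \Risk_{\sfP_n}(g)/(1-p_{\max})\big\}$.
\item If $h$ is not constant, then $\AdvRisk_{\sfP_n,b}(h_n)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The risk of $h_n$ is $\alpha$ because decoding is always correct. An attacker wins only if $h(x)\ne y$, or if its output is within budget and decodes outside $\{x,\star\}$. To bound the second event, fix $(x,y)$ and the answers of the sampling oracle by averaging; they are independent of $\omega$. Then replace the oracle for $h_n$ by its circuit. The event is now negligible by definition.

Let $\mathcal Y_\omega$ be the set of labels in $\mathcal Y$ that $g$ takes on $\{\Enc(x';\omega):x'\in\bits^d\}$. This whole set of instances is within the attacker's budget, so the best attacker loses only if $\mathcal Y_\omega=\{y\}$. This proves item 3. Put $\pi=\Pr[|\mathcal Y_\omega|=1]$. Since $y$ is independent of $\omega$, the attacker loses with probability at most $\pi p_{\max}$, while $\Risk_{\sfP_n}(g)\ge\pi(1-p_{\max})$. This proves item 2.
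\end{proof}

\section{From One-Way Functions to Purely Computational Robustness}

By Lemma~\ref{lem:wrap}, it is enough to build encodings of small diameter that withstand large budgets. We begin with the easy case, in which $\star$ is allowed. Standard tools are stated in Appendix~\ref{app:tools}. Fix a constant $\eps\in(0,1/8)$.

\subsection{Defeating All Classifiers with Tamper Detection}

The next construction follows the signature wrapper of \cite{GJMM20}, whose one-bit form is described in \cite{GJMMW22}. We use Lamport's signature \cite{Lam79}, write it sparsely, and use the code only to detect errors.

\begin{construction}\label{con:detect}
Let $f$ be a polynomial-time function that $\poly(n)$-size circuits invert on random $\kappa$-bit inputs with probability $\negl(n)$. Assume that $d\kappa\le n^{1/3}$ and that $2d$ images of $f$ fit in $n$ bits.
\begin{enumerate}
\item The coins are strings $r_{i,\sigma}\in\bits^\kappa$ for $i\in[d]$ and $\sigma\in\bits$.
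\item The first part of $\Enc(x;\omega)$ is the list of all $f(r_{i,\sigma})$, padded to $n$ bits and encoded by Fact~\ref{fact:code} with $\gamma=\eps/4$.
\item For the second part, cut $(x,r_{1,x_1},\dots,r_{d,x_d})$ into pieces of $\lfloor\frac12\log n\rfloor$ bits. Write each piece as an indicator vector of weight one and length at most $\sqrt n$.
\item $\Dec$ checks that the first part is exactly a codeword and that the second part represents some $(x',r'_1,\dots,r'_d)$. It also checks that each $f(r'_i)$ equals entry $(i,x'_i)$ of the list. It outputs $x'$ if all checks pass, and $\star$ otherwise.
\end{enumerate}
\end{construction}

\begin{theorem}\label{thm:detect}
Construction~\ref{con:detect} has length $N=\Theta(n)$, withstands budget $(1/2-\eps)N$, and has diameter $O(d\kappa/\log n)$.
\end{theorem}

For a fixed $\sfQ$, the diameter can be made polylogarithmic if $f$ is subexponentially hard. If $f$ is exponentially hard, it suffices that $\kappa/\log n\to\infty$, so the diameter can grow arbitrarily slowly. No separation is possible at a constant budget, since a polynomial-size attacker can then try every perturbation.

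\begin{proof}
The first part does not depend on $x$, and two indicator vectors differ in at most two bits. This gives the diameter. The second part has length $o(n)$, so distinct codewords in the first part are more than $(1/2-\eps)N$ apart. An accepted string within budget therefore has the original first part. If it decodes to $x'\ne x$, it contains a preimage of $f(r_{i,1-x_i})$ for some $i$. By planting a challenge at $(i,1-x_i)$ for a random $i$, we invert $f$ with at least $1/d$ times the attacker's success probability.
\end{proof}

\subsection{Defeating All Classifiers without Tamper Detection}

A \emph{monotone circuit} has AND and OR gates of fan-in two and no constants. We identify an assignment with the set of its ones. The following two lemmas are proved in Section~\ref{sec:gap} and Appendix~\ref{app:tools}, respectively.

\begin{lemma}[Monotone circuits with a gap]\label{lem:gap}
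There is an integer $c\ge2$ for which the following holds with $\theta=1-1/c$. Let $V$ be a Boolean circuit with $k$ inputs and size $|V|\ge k$, let $M\le2^k$ be a power of two, let $t\ge1$ be an integer, and let $\eta\in(0,1/2)$. In deterministic time $\poly(M,|V|,t,1/\eta)$ one can construct a monotone circuit $C$ with $M$ inputs and size at most $M(|V|t/\eta)^{c+1}$ such that:
\begin{enumerate}
\item from any $w$ with $V(w)=1$ one can efficiently compute a set $S$ with $C(S)=1$ and $|S|\le 2^c(kt/\eta)^{ct}M^{\theta^t}$;
\item if $V$ is unsatisfiable, then $C(S)=1$ implies $|S|\ge(1-\eta)M$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Packing]\label{lem:pack}
There are deterministic polynomial-time algorithms $\Pack$ and $\Unpack$, for strings $\pub,Z_1,\dots,Z_M$ of known lengths with $|Z_1|=\dots=|Z_M|$, with the following properties. The string $\Pack(\pub,Z_1,\dots,Z_M)$ has $M$ blocks of length $\ell=O_\eps(|Z_1|+|\pub|/M+\log M)$, and block $j$ depends only on $\pub$ and $Z_j$. After any $(1/4-\eps)M\ell$ or fewer bit flips, $\Unpack$ returns $\pub$ and strings $Z'_1,\dots,Z'_M$ with $Z'_j=Z_j$ for at least $2\eps M$ indices $j$. With no flips, $Z'_j=Z_j$ for all $j$.
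\end{lemma}

Let $F\colon\bits^\lambda\times\bits^\lambda\to\bits^{4\lambda}$ be computable in time $\poly(\lambda)$. Call a key length $\lambda=\lambda(n)\le n$ \emph{sufficient} if $\lambda/\log n\to\infty$ and, for random $s$, oracle circuits of size $\poly(n)$ distinguish $F(s,\cdot)$ from a random function with advantage $\negl(n)$. Put $G(s)=F(s,0)$. When an output of $F$ masks a shorter string, we truncate it.

\begin{construction}\label{con:main}
Let $\lambda$ be sufficient, $d\le\lambda$, $1\le t\le\log n$ and $M=2^{\lceil\log n\rceil}$. For $\tau\in\bits^{4\lambda}$, let $C_\tau$ be the circuit that Lemma~\ref{lem:gap} gives for the test $V_\tau(w)=[G(w)=\tau]$, with $\eta=\eps$. Its \emph{wires} are its inputs and gates. Each gate has two incoming \emph{edges}, and one extra edge leaves the output wire. Edges are numbered by distinct positive integers. A \emph{table} has two rows, indexed by a bit.

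The procedure $\Share$ prepares both values $\sigma\in\bits$ of one bit.
\begin{enumerate}
\item \emph{Hidden set.} Sample $w\gets\bits^\lambda$ and let $\tau=G(w)$. Compute $S$ from $w$ by Lemma~\ref{lem:gap}. A wire of $C_\tau$ is \emph{hot} if it evaluates to $1$ on $S$, and \emph{cold} otherwise. The output wire is hot.

\item \emph{Keys.} Each wire $u$ gets keys $K_u^\sigma=(\pi_u^\sigma,s_u^\sigma)\in\bits\times\bits^\lambda$, where $K_u^0$ is uniform. If $u$ is cold, $K_u^1=K_u^0$. If $u$ is hot, $\pi_u^1=1-\pi_u^0$ and $s_u^1$ is fresh and uniform. Each input $j$ also gets uniform strings $r_j^0,r_j^1\in\bits^\lambda$, equal if $j$ is cold and independent if $j$ is hot.

\item \emph{Payloads.} Each edge $e$ gets payloads $Y_e^0,Y_e^1$. The extra edge has $Y_e^\sigma=\sigma$. Both edges into an AND gate $v$ have $Y_e^\sigma=K_v^\sigma$. For an OR gate $v$, name its edges $e,e'$ so that $e$ comes from a hot wire whenever $v$ is hot. Sample a uniform $R_v$, and set $Y_e^\sigma=K_v^\sigma\oplus R_v$ and $Y_{e'}^\sigma=R_v$.

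\item \emph{Tables.} Sample a uniform matrix $\Lambda\in\mathbb F_2^{4\lambda\times\lambda}$. Each input $j$ and each edge $e$ gets a table. For both $\sigma$, with $u$ the source of $e$,
\begin{align*}
&\text{row $\pi_j^\sigma$ of the table of $j$ is } G(r_j^\sigma)\oplus\Lambda s_j^\sigma,\\
&\text{row $\pi_u^\sigma$ of the table of $e$ is } F(s_u^\sigma,e)\oplus Y_e^\sigma.
\end{align*}
All remaining rows are uniform.

\item Output $\pub=(\tau,\Lambda,\text{all tables})$ and the shares $z_j^\sigma=(\pi_j^\sigma,s_j^\sigma,r_j^\sigma)$ for $j\in[M]$.
\end{enumerate}
Step 4 is consistent. At a hot wire, the two values of $\sigma$ use different rows. At a cold wire they prescribe the same row with the same content, since every edge leaving a cold wire has $Y_e^0=Y_e^1$.

The procedure $\Rec$ receives $\pub$ and alleged shares $(\pi'_j,s'_j,r'_j)$. Input $j$ obtains the key $(\pi'_j,s'_j)$ if row $\pi'_j$ of its table equals $G(r'_j)\oplus\Lambda s'_j$, and is \emph{erased} otherwise. An edge $e$ whose source has a key $(\pi,s)$ is \emph{opened} by adding $F(s,e)$ to row $\pi$. In topological order, an AND gate obtains as its key the value of its first opened edge, if there is one. An OR gate obtains the XOR of the values of its edges, if both are opened. The result is the value of the extra edge, or $0$ if that edge is not opened.

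The encoder $\Enc(x;\omega)$, with $\omega\in\bits^\lambda$, reads its random choices from $F(\omega,1),F(\omega,2),\dots$ and runs $\Share$ $d$ times. It concatenates the $d$ public strings, each padded to a fixed length. It forms $Z_j$ by concatenating, over $i\in[d]$, the share $z_j^{x_i}$ of run $i$. It then applies $\Pack$. The decoder applies $\Unpack$ and then $\Rec$ to each run. If unpacking or parsing fails, it outputs $0^d$.
\end{construction}

\begin{theorem}[Main theorem]\label{thm:main}
There is a constant $c_1$, depending only on $F$, such that Construction~\ref{con:main} is an encoding of length $n\le N\le n\lambda^{c_1}$ with the following properties. It uses $\lambda$ random bits, its decoder never outputs $\star$, it withstands budget $(1/4-\eps)N$, and its diameter is at most $\lambda^{c_1t}\,n^{\theta^t}$.
\end{theorem}

The parameter $t$ trades the two factors of the diameter against each other. Choosing it gives our separation, which we state before proving the theorem.

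\begin{corollary}\label{cor:main}
If one-way functions exist, there is $\delta>0$ such that every $\sfQ$ with $d\le n^\delta$ has a wrapped problem $\sfP_n$ with the following properties. The classifier $h_n$ is total and has computational risk at most $\alpha$ under budget $(1/4-\eps)N$. For $b=N^\eps$,
\[
\AdvRisk_{\sfP_n,b}(g)\ge1-p_{\max}\qquad\text{for every classifier }g,
\]
and items 2 and 3 of Lemma~\ref{lem:wrap} hold. If subexponentially hard one-way functions exist and $d\le\polylog(n)$, the same holds with $b=2^{O((\log\log N)^2)}$.
\end{corollary}

\begin{proof}
Apply Fact~\ref{fact:prf}, Theorem~\ref{thm:main} and Lemma~\ref{lem:wrap}. In the first case, take a constant $t$ with $\theta^t\le\eps/2$, and let $\delta=\eps/(3c_1t)$ and $\lambda=\lceil n^\delta\rceil$. In the second, take $\lambda=\polylog(n)$ and $t=\lceil c\ln\log n\rceil$, so that $n^{\theta^t}\le2$.
\end{proof}

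The condition $d\le n^\delta$ can always be met by taking $n$ polynomially larger than $d$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Induction over the gates gives two properties of $\Rec$.
\begin{enumerate}
\item[(R1)] A wire obtains a key exactly when it evaluates to $0$ on the set of erased inputs.
\item[(R2)] If every unerased input $j$ obtains $K_j^\sigma$, then every key obtained by a wire $u$ is $K_u^\sigma$, and every opened edge $e$ has value $Y_e^\sigma$. This uses only the rows prescribed for $\sigma$.
\end{enumerate}
With unmodified shares nothing is erased, and $C_\tau(\emptyset)=0$. Hence $\Dec(\Enc(x;\omega))=x$ always.

\begin{claim}
The stated bounds on the length and the diameter hold.
\end{claim}
\begin{proof}
We have $|V_\tau|=\lambda^{O(1)}$ and $d,t,1/\eps\le\lambda$. So the public strings have total length $M\lambda^{O(1)}$, which gives $\ell=\lambda^{O(1)}$ and $N=M\ell$. For fixed $\omega$, the public strings do not depend on $x$. The string $Z_j$ depends on $x$ only if input $j$ is hot in some run. Thus two encodings differ in at most $d\cdot2^c(\lambda t/\eps)^{ct}M^{\theta^t}$ blocks, each of length $\ell$.
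\end{proof}

We now define a distribution $\Sim(\tau,\sigma)$ that makes sense for every $\tau$ and involves no hidden set. It samples a uniform $\Lambda$, one uniform key per wire of $C_\tau$, and one uniform $r_j$ per input. Edges into an AND gate carry its key, edges into an OR gate carry a uniform pair whose XOR is its key, and the extra edge carries $\sigma$. In each table, the row selected by the key is filled as in Step 4, and the other row is uniform. The output is the public string and the $M$ shares.

\begin{claim}\label{clm:sim}
For each $\sigma$, the output $(\pub,z_1^\sigma,\dots,z_M^\sigma)$ of $\Share$ is computationally indistinguishable from $\Sim(\tau,\sigma)$ with uniform $\tau\in\bits^{4\lambda}$.
\end{claim}
\begin{proof}
Fix $w$ and write $\bar\sigma=1-\sigma$. For a hot input $j$, the string $r_j^{\bar\sigma}$ is used only in $G(r_j^{\bar\sigma})$. So we may replace row $\pi_j^{\bar\sigma}$ of the table of $j$ by a uniform string. Do this for all hot inputs.

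Next visit the hot wires in topological order. At wire $u$, replace row $\pi_u^{\bar\sigma}$ of every edge leaving $u$ by a uniform string. To justify the step, we check that $s_u^{\bar\sigma}$ is by then used only as a key of $F$.
\begin{itemize}
\item If $u$ is an input, its only other use was in the row of its own table that we have replaced.
\item If $u$ is a gate, its only other uses were in payloads $Y_e^{\bar\sigma}$ of incoming edges. Each such edge comes from a hot wire. For an AND gate this holds because $u$ is hot, and for an OR gate it holds by the naming in Step 3. The rows holding these payloads have therefore been replaced.
\end{itemize}
The current experiment can thus be generated with oracle access to $F(s_u^{\bar\sigma},\cdot)$. Distinct edges make distinct queries, so a random oracle yields the next experiment.

After these $\poly(n)$ steps, all rows not selected by the keys $K_u^\sigma$ are independent and uniform. The keys $K_u^\sigma$ and the strings $r_j^\sigma$ are independent and uniform as well. The payloads into an OR gate $v$ form a uniform pair with XOR $K_v^\sigma$, however its edges were named. So the distribution is exactly $\Sim(G(w),\sigma)$. The bounds on the advantage do not depend on $w$. Now let $w$ be random. It enters only through $G(w)$, which we may replace by a uniform $\tau$.
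\end{proof}

The simulated shares resist even unbounded attackers.

\begin{claim}\label{clm:ideal}
With probability $1-\negl(n)$ over uniform $\tau$ and $\Sim(\tau,\sigma)$, the procedure $\Rec$ outputs $\sigma$ on every list of alleged shares that is correct in at least $2\eps M$ positions.
\end{claim}
\begin{proof}
We exclude three events.
\begin{enumerate}
\item $\tau$ is in the image of $G$. This has probability at most $2^{-3\lambda}$.
\item $G(r)\oplus G(r')=\Lambda a$ for some $r,r'$ and some $a\ne0$. For each such triple $\Lambda a$ is uniform, so this has probability at most $2^{3\lambda}2^{-4\lambda}$.
\item The unselected row of some input table has the form $G(r)\oplus\Lambda s$. This has probability at most $M2^{2\lambda}2^{-4\lambda}$.
\end{enumerate}
Outside events 2 and 3, an alleged share that passes the check has the true row index and the true seed. Outside event 1, $V_\tau$ is unsatisfiable. At most $(1-2\eps)M$ inputs are erased, so $C_\tau$ evaluates to $0$ on the erased set by Lemma~\ref{lem:gap}. Now apply (R1) and (R2).
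\end{proof}

Fix $x$ and a polynomial-size circuit $A$. The event that $A$ stays within budget $(1/4-\eps)N$ and causes a decoding error is efficiently testable. Its probability therefore changes negligibly if we replace the coins $F(\omega,\cdot)$ by true randomness. By Claim~\ref{clm:sim}, the same is true if we then replace each run $i$ by $\Sim(\tau_i,x_i)$ with uniform $\tau_i$. In this last experiment, whenever $A$ stays within budget, Lemma~\ref{lem:pack} recovers all public strings and at least $2\eps M$ correct shares of every run. By Claim~\ref{clm:ideal} and a union bound over the runs, the event has negligible probability.
\end{proof}

\begin{remark}
The second construction of \cite{GJMM20} has a polylogarithmic attack on its own classifier. We can add this feature as well. Append $\lambda+1$ zeros for each run, and let the decoder flip the output of the run if these positions read $(1,w)$ with $G(w)=\tau$. This is impossible outside event 1 above, and it adds $o(N)$ bits. Starting from $\eps/2$, the guarantees of Corollary~\ref{cor:main} persist, and $d(\lambda+1)$ changes now suffice to decode to any desired $x'$.
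\end{remark}

\subsection{Monotone Circuits with a Gap}\label{sec:gap}

We first prove a version of Lemma~\ref{lem:gap} that allows any polynomial size.

\begin{lemma}\label{lem:base}
There is an integer $c\ge2$ with the following property. Given $V$ and $\eta$ as in Lemma~\ref{lem:gap}, and $q=2^m$ with $1\le m\le k/2$, one can construct in time $\poly(q,|V|,1/\eta)$ a monotone circuit with $q$ inputs and size at most $(q|V|/\eta)^c$. Any $w$ with $V(w)=1$ efficiently yields an accepted set of size at most $(k/\eta)^c$. If $V$ is unsatisfiable, every accepted set has size greater than $(1-\eta)q$.
\end{lemma}

\begin{proof}
Take $\Ext\colon\bits^k\times\mathcal I\to[q]$ from Fact~\ref{fact:ext} with error $\eta/2$. For $u\in\bits^j$ with $1\le j\le k$, put $\Gamma(u)=\{\Ext(u0^{k-j},i):i\in\mathcal I\}$. For an input $S\subseteq[q]$, let $L_0$ consist of the empty string, and let
\[
L_{j+1}=\{u\sigma:\ u\in L_j,\ \sigma\in\bits,\ \Gamma(u\sigma)\subseteq S\}.
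\]
Read strings as integers, and let $\mathcal P$ be the set of the first $kq^4$ primes. These have magnitude $\poly(k,q)$.

\begin{claim}\label{clm:prime}
If $|S|\le(1-\eta)q$, then for each $j$ some $p\in\mathcal P$ gives the elements of $L_j$ distinct residues.
\end{claim}
\begin{proof}
The case $j=0$ is trivial. Suppose $|L_j|\ge q^2$. Then a uniform element of $L_j$, padded with zeros, has min-entropy at least $2m$. The extractor maps it into $S$ with probability one, so its output is $\eta$-far from uniform, a contradiction. Hence $L_j$ has fewer than $q^4$ pairs. The difference of each pair has fewer than $k$ prime factors, so some prime in $\mathcal P$ divides none of the differences.
\end{proof}

Let $\rail(u)=(1,u,\bar u)\in\bits^{2j+1}$, where $\bar u$ is the bitwise complement of $u\in\bits^j$. Operations and inequalities on vectors are coordinatewise. For $p\in\mathcal P$ and $0\le a<p$, define
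\[
T^*_j[p,a]=\bigvee_{u\in L_j,\ u\equiv a\ (\mathrm{mod}\ p)}\rail(u),
\]
where an empty OR is the zero vector. We will compute these hash tables monotonically, allowing constants for now.

Any circuit for a function $\phi(u)$ yields a monotone circuit $\langle\phi\rangle$, with a constant factor overhead, such that $\langle\phi\rangle(\rail(u))=\phi(u)$ and $\langle\phi\rangle(0)=0$. To obtain it, push negations to the inputs by De Morgan's laws, and AND each output with the leading coordinate. For $z\in\bits^{2j+1}$, define the vector
\begin{align*}
\Phi_{\sigma,p,a}(z,S)={}&\langle\rail(u\sigma)\rangle(z)\ \wedge\ \langle u\sigma\equiv a\ (\mathrm{mod}\ p)\rangle(z)\\
&\wedge\ \bigwedge_{i\in\mathcal I}\ \bigvee_{e\in[q]}\Big([e\in S]\wedge\langle\Ext(u\sigma0^{k-j-1},i)=e\rangle(z)\Big).
\end{align*}
Each expression in angle brackets is viewed as a function of $u$. The circuit $\Phi_{\sigma,p,a}$ is monotone and vanishes at $z=0$. At $z=\rail(u)$ it equals $\rail(u\sigma)$ if $u\sigma\equiv a\pmod p$ and $\Gamma(u\sigma)\subseteq S$, and it vanishes otherwise. Let $T_0$ be the constant table $T_0^*$, and set
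\[
T_{j+1}[p,a]=\bigwedge_{p'\in\mathcal P}\ \bigvee_{0\le a'<p'}\ \bigvee_{\sigma\in\bits}\Phi_{\sigma,p,a}\big(T_j[p',a'],S\big).
\]

\begin{claim}\label{clm:table}
For every $S$ and $j$ we have $T_j\ge T_j^*$. Equality holds if $|S|\le(1-\eta)q$.
\end{claim}
\begin{proof}
We use induction on $j$. Let $u\sigma\in L_{j+1}$ have residue $a$ modulo $p$. For every $p'$ we have $T_j[p',u\bmod p']\ge\rail(u)$. By monotonicity, every term of the outer AND is at least $\rail(u\sigma)$. This proves the inequality.

If $|S|\le(1-\eta)q$, take $p'$ from Claim~\ref{clm:prime} for $L_j$. By induction, the nonzero entries of $T_j[p',\cdot]$ are exactly the vectors $\rail(u)$ with $u\in L_j$. The term of the AND indexed by $p'$ then equals $T^*_{j+1}[p,a]$, which gives the reverse inequality.
\end{proof}

The output of the circuit is $\bigwedge_{p\in\mathcal P}\bigvee_{a<p}\langle V\rangle(T_k[p,a])$. Suppose $V(w)=1$, and let $S$ be the union of $\Gamma(u)$ over the nonempty prefixes $u$ of $w$. Then $1\le|S|\le k|\mathcal I|$ and $w\in L_k$, so the circuit accepts by Claim~\ref{clm:table} and monotonicity. Suppose instead that $V$ is unsatisfiable and $|S|\le(1-\eta)q$. For the prime $p$ that Claim~\ref{clm:prime} gives for $L_k$, each entry $T_k[p,a]$ is zero or of the form $\rail(u)$. So the circuit rejects.

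Finally, replace the constants $1$ and $0$ by the OR and the AND of all inputs. The output can change only on $\emptyset$, which is now rejected, and on $[q]$, which is now accepted. Both conclusions survive. All index sets and subcircuits above have size $\poly(q,|V|,1/\eta)$, and $k|\mathcal I|\le\poly(k/\eta)$, so a large enough $c$ works.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Take $c$ from Lemma~\ref{lem:base}. Let $R_0=\log M$, and for $i=1,\dots,t$ let $m_i=\lfloor R_{i-1}/c\rfloor$ and $R_i=R_{i-1}-m_i$. Then $m_i\le k/2$. Also $R_i\le\theta R_{i-1}+1$, and hence $R_t\le\theta^tR_0+c$.

Let $C_i$ be the circuit of Lemma~\ref{lem:base} with $2^{m_i}$ inputs and parameter $\eta/t$, or a single wire if $m_i=0$. Form a tree with $C_1$ at the root, in which each input of a copy of $C_i$ is fed by its own copy of $C_{i+1}$. Each input of a copy of $C_t$ is fed by the AND of $2^{R_t}$ new variables. There are $M$ variables in total.

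Level $i$ has $2^{R_0-R_{i-1}}$ copies of $C_i$. Since $cm_i\le R_{i-1}$, their total size is at most $M(|V|t/\eta)^c$. Summing over the levels and adding fewer than $M$ bottom gates gives the size bound. Given $w$, use its accepted set in the root and, recursively, in each copy feeding a selected input. This selects at most $(kt/\eta)^{ct}2^{R_t}$ variables, which proves item 1. If $V$ is unsatisfiable, each accepting copy has at least a $1-\eta/t$ fraction of its inputs equal to $1$. An accepted set therefore has size at least $(1-\eta/t)^tM\ge(1-\eta)M$.
\end{proof}

\begin{remark}
Pad $V$ with unused inputs so that $k=\Theta(|V|)$, take $\eta=1/4$, and let $t$ be a large constant. The size $s$ is at most $M|V|^{O(1)}$ and the gap is at least $M^{1-\theta^t}/|V|^{O(t)}$. Taking $M$ to be a large enough polynomial in $|V|$ gives the $s^{1-\eps}$ hardness of approximation mentioned in the introduction.
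\end{remark}

\section{One-Way Functions and Optimal Budgets from Robustness}

We now show what any such separation entails. In this section the label is a uniform bit, and we call such problems \emph{balanced}.

\begin{theorem}[One-way functions from robustness]\label{thm:owf}
Let $\sfP_n$ be balanced and samplable in time $\poly(n)$, let $H$ be the Shannon entropy of its instances, and let $b,B\ge1$. Suppose that:
\begin{enumerate}
\item every classifier $g$ has $\AdvRisk_{\sfP_n,b}(g)\ge\beta$;
\item some family $h_n$, not necessarily total, has computational risk at most $\alpha$ under budget $B$;
\item $\beta-\alpha\ge\sqrt{2bH/B}+1/\poly(n)$.
\end{enumerate}
Then one-way functions exist.
\end{theorem}

\begin{corollary}
One-way functions exist if and only if there is an efficiently samplable balanced problem with entropy at most $N^{1/3}$ and the following two properties. Every classifier has adversarial risk at least $1/2$ under budget $N^{1/3}$. Some efficient total classifier has computational risk $0$ under budget $N/5$.
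\end{corollary}

\begin{proof}
For one direction, apply Corollary~\ref{cor:main} with $\eps=1/20$ to a uniform bit labeled by itself. The entropy is at most $\lambda+1\le N^{1/3}$. The other direction follows from Theorem~\ref{thm:owf}, since $bH/B=o(1)$.
\end{proof}

The proof of Theorem~\ref{thm:owf} uses the following observation.

\begin{lemma}\label{lem:lip}
Assume condition 1 of Theorem~\ref{thm:owf}. If $\phi\colon\bits^N\to[0,1]$ changes by at most $\gamma$ when one bit is flipped, then $\E|\phi(x)-y|\ge\beta-\gamma b$.
\end{lemma}

\begin{proof}
For $a\in[0,1]$, let $g_a(x)=1$ if $\phi(x)>a$, and $g_a(x)=0$ otherwise. An attack on $g_a$ can succeed only if $y=0$ and $a<\phi(x)+\gamma b$, or if $y=1$ and $a\ge\phi(x)-\gamma b$. Averaging over uniform $a$ gives $\beta\le\E|\phi(x)-y|+\gamma b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:owf}]
The attacker will keep a few random coordinates and resample the instance with the opposite label. Let $m=\lfloor N\sqrt{H/(2bB)}\rfloor\le N^2$. Choose $T\in[N]^m$ uniformly, and let $U=(T,x_T)$. Write $p_y(u)=\Pr[U=u\mid y]$ and $\mu(u)=\min\{p_0(u),p_1(u)\}$. Define a measure on pairs of instances by
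\[
\nu(x^0,x^1)=\sum_{u:\,\mu(u)>0}\mu(u)\,\Pr[x=x^0\mid U=u,y=0]\,\Pr[x=x^1\mid U=u,y=1].
\]

\begin{claim}\label{clm:mass}
The total mass of $\nu$ is at least $2\beta-2bm/N$.
\end{claim}
\begin{proof}
Let $\phi(x)=\Pr_T[p_1(T,x_T)>p_0(T,x_T)]$. Flipping one bit changes $\phi$ by at most $m/N$, and $\E|\phi(x)-y|=\frac12\sum_u\mu(u)$. Apply Lemma~\ref{lem:lip}.
\end{proof}

\begin{claim}\label{clm:dist}
$\sum_{x^0,x^1}\nu(x^0,x^1)\,\HD(x^0,x^1)\le NH/(m+1)$.
\end{claim}
\begin{proof}
Draw $U$, and then draw two examples independently conditioned on $U$. The probability that $U=u$ and the two labels differ is $p_0(u)p_1(u)/(p_0(u)+p_1(u))\ge\mu(u)/2$. So the sum in the claim is at most twice the expected distance between the two instances. With $\pi_i=\Pr[x_i=1\mid U]$ and $\mathrm H$ denoting entropy, this bound equals
\[
\sum_i\E[4\pi_i(1-\pi_i)]\le\sum_i\mathrm H(x_i\mid U).
\]
We finish with the conditioning argument used in correlation rounding \cite{RT12}. For independent uniform indices $i_1,\dots,i_{m+1}$, the entropies $\mathrm H(x_{i_j}\mid i_1,\dots,i_{m+1},x_{i_1},\dots,x_{i_{j-1}})$ are nonincreasing in $j$. By the chain rule they sum to at most $H$. The last one is $\frac1N\sum_i\mathrm H(x_i\mid U)$, which is therefore at most $H/(m+1)$.
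\end{proof}

Consider the following ideal attacker. Given $(x,y)$, it samples $T$ and draws $x'$ conditioned on $U=(T,x_T)$ and label $1-y$, if this is possible. It outputs $x$ if $h_n(x)\ne y$, and $x'$ otherwise. For each $y$, the event that the label is $y$ and $(x,x')=(x^y,x^{1-y})$ has probability at least $\nu(x^0,x^1)/2$.

If $\HD(x^0,x^1)\le B$, the attacker wins in at least one of these two events. Indeed, either $h_n(x^y)\ne y$ for some $y$, or both instances are classified correctly and swapping them wins. By Markov's inequality and Claims~\ref{clm:mass} and~\ref{clm:dist}, the winning probability is at least
\[
\beta-\frac{bm}N-\frac{NH}{2B(m+1)}\ \ge\ \beta-\sqrt{2bH/B}\ \ge\ \alpha+1/\poly(n).
\]

It remains to implement the resampling. Let $f_n$ use its input as coins to sample an example $(x,y)$, a uniform $m'\in\{0,\dots,N^2\}$ and a uniform $T\in[N]^{m'}$, and let it output $(m',T,x_T,y)$. The error in sampling from these ranges can be made exponentially small. Suppose a polynomial-size circuit distributionally inverts $f_n$ with error $\xi$. Conditioned on $m'=m$, its average error is at most $(N^2+1)\xi$.

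The lower bound above counts the query $(u,1-y)$ with weight $\mu(u)/2$. This is at most $p_{1-y}(u)/2$, the probability of that query under $f_n$ given $m'=m$. Resampling with the inverter therefore lowers the bound by at most $(N^2+1)\xi+\negl(n)$. For a small enough inverse polynomial $\xi$, condition 2 implies that every polynomial-size inverter has error greater than $\xi$ for all large $n$. Fact~\ref{fact:il} completes the proof.
\end{proof}

Lemma~\ref{lem:lip} also gives a Plotkin-type bound that matches our constructions.

\begin{theorem}[The constants $1/4$ and $1/2$ are optimal]\label{thm:opt}
Let $\sfP_n$ be balanced, and suppose every classifier has adversarial risk at least $1/2-o(1)$ under a budget $b=o(N)$. Fix $\eps>0$. Against any classifier, an efficient attacker of budget $(1/2+\eps)N$ wins with probability at least $\eps/(2+4\eps)-o(1)$. Against a total classifier, budget $(1/4+\eps)N$ suffices.
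\end{theorem}

\begin{proof}
Let $a_i^y=\E[x_i\mid y]$. Let $\phi(x)$ be the average over $i$ of $x_i$ where $a_i^1\ge a_i^0$, and of $1-x_i$ elsewhere. Then $\E|\phi(x)-y|=\frac12-\|a^1-a^0\|_1/(2N)$, so Lemma~\ref{lem:lip} gives $\|a^1-a^0\|_1=o(N)$. For independent instances $x^0,x^1$ with labels $0,1$,
\[
\E\,\HD(x^0,x^1)=\sum_i\big(2a_i^0(1-a_i^0)+(a_i^1-a_i^0)(1-2a_i^0)\big)\le N/2+o(N).
\]
By Markov's inequality, $\HD(x^0,x^1)\le(1/2+\eps)N$ with probability at least $2\eps/(1+2\eps)-o(1)$.

The attacker requests one sample. With probability $1/2$ it has the opposite label. The attacker then holds an independent pair $(x^0,x^1)$, and its challenge is a uniformly chosen member of the pair. It outputs the challenge if that is misclassified, and the other member otherwise. As above, for a close pair this wins for at least one of the two challenges. Against a total classifier, it instead outputs a midpoint determined by $(x^0,x^1)$, whose predicted label is wrong for one of the two challenges. In both cases we multiply the three probabilities.
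\end{proof}

\section{Conclusion}

There are problems on which the attacker's limited running time is the only possible source of robustness. One-way functions suffice to construct them, with a classifier that always answers and tolerates the largest possible fraction of changes. We leave three questions open.
\begin{itemize}
\item Without tamper detection, can the budget that defeats all classifiers be lowered from $2^{O((\log\log N)^2)}$ to $\polylog(N)$?
\item Can the entropy term be removed from Theorem~\ref{thm:owf}? The question of \cite{GJMM20} about one-way functions remains open in its full generality.
\item Does a separation of this kind occur for any natural data distribution?
\end{itemize}

\appendix
\section{Standard Tools}\label{app:tools}

A one-way function is \emph{subexponentially hard} if, for some $\gamma>0$, circuits of size $2^{\kappa^\gamma}$ invert it on $\kappa$-bit inputs with probability at most $2^{-\kappa^\gamma}$ for all large $\kappa$. It is \emph{exponentially hard} if the same holds with $\gamma\kappa$ in place of $\kappa^\gamma$.

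\begin{fact}[Pseudorandom functions \cite{HILL99,GGM86}]\label{fact:prf}
If one-way functions exist, there is an $F$ for which $\lambda=\lceil n^\delta\rceil$ is sufficient for every constant $\delta\in(0,1)$. If subexponentially hard ones exist, there is an $F$ for which $\lambda=\lceil\log^a n\rceil$ is sufficient for every large enough constant $a$.
\end{fact}

\begin{fact}[Distributional inversion \cite{IL89}]\label{fact:il}
Let $f_n$ be computable in time $\poly(n)$. A randomized circuit $I$ \emph{distributionally inverts} $f_n$ with error $\xi$ if, for uniform $r$, the pairs $(r,f_n(r))$ and $(I(f_n(r)),f_n(r))$ have statistical distance at most $\xi$. Suppose that, for some inverse polynomial $\xi$, every polynomial-size family fails to do so for all large $n$. Then one-way functions exist.
\end{fact}

\begin{fact}[Extractors \cite{GUV09}]\label{fact:ext}
For $1\le m\le k/2$ and $\gamma\in(0,1/2)$, there is a map $\Ext\colon\bits^k\times\mathcal I\to[2^m]$, computable in time $\poly(k/\gamma)$ and with $|\mathcal I|\le\poly(k/\gamma)$, with the following property. If $X$ has min-entropy at least $2m$ and $i\in\mathcal I$ is independent and uniform, then $\Ext(X,i)$ is within statistical distance $\gamma$ of uniform.
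\end{fact}

\begin{fact}[Codes; see \cite{For66}]\label{fact:code}
For every constant $\gamma\in(0,1/4)$ and every $k$, there is a binary code with $k$ message bits and length $\ell=O_\gamma(k)$ that can be encoded, and decoded from up to $\rho\ge(1/4-\gamma)\ell$ errors, in polynomial time. In particular, its distance exceeds $2\rho$. A Reed--Solomon code of length $M$ and dimension $k$ has distance $\Delta=M-k+1$. It can be decoded in polynomial time whenever the number of erasures plus twice the number of errors is less than $\Delta$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
We adapt Forney's generalized minimum distance decoding \cite{For66}. Encode $\pub$ with a Reed--Solomon code of length $M$ and dimension $\lceil\eps M\rceil$, with symbols of $\lceil\max\{\log M,|\pub|/(\eps M)\}\rceil$ bits. Its distance is $\Delta>(1-\eps)M$. Block $j$ encodes the pair consisting of the $j$th symbol and $Z_j$, using the binary code of Fact~\ref{fact:code} with $\gamma=\eps/2$. If block $j$ suffers $e_j$ flips, then
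\[
\sum_j e_j/\rho\le\frac{1-4\eps}{1-2\eps}\,M\le(1-2\eps)M.
\]
The algorithm $\Unpack$ decodes each block, taking an arbitrary pair if decoding fails. At least $2\eps M$ blocks have $e_j\le\rho$ and are decoded correctly. This gives the strings $Z'_j$.

To find $\pub$, let $r_j$ be the minimum of $\rho$ and the distance from received block $j$ to the encoding of its decoded pair. For each $a\in\{0,\dots,\rho-1\}$, erase the symbols with $r_j>a$ and run the Reed--Solomon decoder. Define the \emph{cost} of a codeword as the average over $a$ of the number of erasures plus twice the number of unerased disagreements.

Block $j$ is erased for exactly $r_j$ values of $a$. If it is decoded correctly, it contributes $r_j/\rho\le e_j/\rho$ to the cost of the true codeword. Otherwise it contributes at most $(2\rho-r_j)/\rho$. This is again at most $e_j/\rho$, because $e_j>\rho$, and $e_j+r_j>2\rho$ whenever $r_j<\rho$. So the true codeword has cost below $\Delta$, and the decoder finds it for some $a$.

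Each position where two codewords differ contributes at least $2$ to the sum of their costs. That sum is thus at least $2\Delta$, so the true codeword is the only candidate of cost below $\Delta$. The algorithm outputs its message.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABMP01} M. Alekhnovich, S. Buss, S. Moran, T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. \emph{J. Symbolic Logic}, 2001.
\bibitem{BRV26} A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.
\bibitem{BGI15} E. Boyle, N. Gilboa, Y. Ishai. Function secret sharing. \emph{EUROCRYPT}, 2015.
\bibitem{BLPR19} S. Bubeck, Y. T. Lee, E. Price, I. Razenshteyn. Adversarial examples from computational constraints. \emph{ICML}, 2019.
\bibitem{DNV19} A. Degwekar, P. Nakkiran, V. Vaikuntanathan. Computational limitations in robust classification and win-win results. \emph{COLT}, 2019.
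\bibitem{DS04} I. Dinur, S. Safra. On the hardness of approximating label-cover. \emph{Inf. Process. Lett.}, 2004.
\bibitem{FLS90} U. Feige, D. Lapidot, A. Shamir. Multiple non-interactive zero knowledge proofs based on a single random string. \emph{FOCS}, 1990.
\bibitem{For66} G. D. Forney. \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{GJMM20} S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody. Adversarially robust learning could leverage computational hardness. \emph{ALT}, 2020. arXiv:1905.11564.
\bibitem{GJMMW22} S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, M. Wang. Overparameterization from computational constraints. \emph{NeurIPS}, 2022. arXiv:2208.12926.
\bibitem{GGM86} O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. \emph{J. ACM}, 1986.
\bibitem{GKVZ22} S. Goldwasser, M. P. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. \emph{FOCS}, 2022.
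\bibitem{GLRZ26} V. Guruswami, B. Lin, X. Ren, X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.
\bibitem{GUV09} V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 2009.
\bibitem{HS26} I. M. Hair, A. Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.
\bibitem{HILL99} J. H{\aa}stad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 1999.
\bibitem{HJOSW16} B. Hemenway, Z. Jafargholi, R. Ostrovsky, A. Scafuro, D. Wichs. Adaptively secure garbled circuits from one-way functions. \emph{CRYPTO}, 2016.
\bibitem{IL89} R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. \emph{FOCS}, 1989.
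\bibitem{Lam79} L. Lamport. Constructing digital signatures from a one way function. SRI technical report, 1979.
\bibitem{MM19} S. Mahloujifar, M. Mahmoody. Can adversarially robust learning leverage computational hardness? \emph{ALT}, 2019.
\bibitem{Mar13} D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. \emph{J. Comput. Syst. Sci.}, 2013.
\bibitem{MPSW05} S. Micali, C. Peikert, M. Sudan, D. Wilson. Optimal error correction against computationally bounded noise. \emph{TCC}, 2005.
\bibitem{Nao91} M. Naor. Bit commitment using pseudorandomness. \emph{J. Cryptology}, 1991.
\bibitem{RT12} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{SW25} J. Silbak, D. Wichs. Detecting and correcting computationally bounded errors: a simple construction under minimal assumptions. \emph{ITCS}, 2025.
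\bibitem{Sze14} C. Szegedy et al. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem{Uma99} C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. \emph{FOCS}, 1999.
\bibitem{VNSRK03} V. Vinod, A. Narayanan, K. Srinathan, C. Pandu Rangan, K. Kim. On the power of computational secret sharing. \emph{INDOCRYPT}, 2003.
\end{thebibliography}

\end{document}
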